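\documentclass[runningheads,a4paper]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite,enumerate}

\spnewtheorem{thm}{Theorem}[section]{\bfseries}{\itshape}
\spnewtheorem{pro}[thm]{Proposition}{\bfseries}{\itshape}
\spnewtheorem{lem}[thm]{Lemma}{\bfseries}{\itshape}
\spnewtheorem{defi}[thm]{Definition}{\bfseries}{\itshape}
\spnewtheorem{rem}[thm]{Remark}{\bfseries}{\rmfamily}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\La}{\Lambda}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\med}{med}

\title{Invariant recognition from misaligned CNN feature maps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{~}
\authorrunning{~}
\institute{~}

\begin{document}
\maketitle

\begin{abstract}
A spatial transformer inside a CNN is unable to align the feature maps of
rescaled or sheared images, and this has been taken to rule out invariant
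recognition. We ask whether the \emph{layers after the transformer} can make up
for the misalignment, without being told the pose. We prove that, for a set $H$
of linear image transformations, this is possible if and only if
$\sup_{h\in H}\|h^{-1}\|<\infty$. In that case, a network that transforms
\emph{three fixed feature channels}, at any prescribed depth, can reproduce
exactly and on every image any CNN with smooth first-layer filters that
transforms its input. For a transformer after the first layer and an interval of
scalings, two filters do not suffice. ReLU non-linearities are enough when $H$
is finite. For general $H$ we use a self-similar Lipschitz non-linearity, and we
prove that the standard non-linearities cannot replace it.
\end{abstract}

\section{Introduction}

A convolutional neural network (CNN) can be made \emph{invariant} to changes in
object pose by undoing the change before the image is processed. \emph{Spatial
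transformer networks} \cite{STN} use a localisation network to predict the
required transformation, and apply it either to the input or to feature maps
inside the network. Jansson, Maydanskiy, Finnveden and Lindeberg \cite{JMFL}
showed that these two choices are very different. Even when the pose is known,
transforming the feature maps of a non-constant CNN cannot \emph{align} them with
those of the original image, unless the transformation is orthogonal in some
basis. They concluded that a transformer inside the network cannot give scale-,
shear- or affine-invariant \emph{recognition}. The same conclusion is drawn, and
studied experimentally, in \cite{FJL}.

Alignment is sufficient for invariant recognition. \emph{Is it necessary?} The
transformed feature maps are passed on to further layers, and only the final
output has to be independent of the pose. These layers do not receive the pose,
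and a smoothing operation that depends on it has already been applied to their
input. It is therefore not clear that they can repair anything. The results of
\cite{JMFL,FJL} do not decide the matter. Neither do results that derive
layerwise covariance from end-to-end covariance \cite{SMBK}, which concern group
actions on identifiable networks.

Here, we answer the question for every set $H$ of linear transformations. A
non-constant invariant output exists precisely when \emph{the transformations in
$H$ do not compress the image by arbitrarily large factors}. This includes every
compact range of scalings, shears and rotations, and also unlimited
magnification. Under the same condition, a transformer at any depth can
\emph{exactly replace} a transformer at the input (Theorem~\ref{thm:main}). For a
transformer after the first layer, three filters are sufficient in every
dimension, and two are not (Theorem~\ref{thm:single}). We also show that the
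non-linearity matters. Along a line of poses, such as the scalings or the shears
along one axis, ReLU networks achieve exact replacement only for finitely many
poses, and analytic networks that are invariant over infinitely many poses are
constant (Proposition~\ref{pro:standard}).

Several ingredients are borrowed. Exact recovery of a signal from several
\emph{known} compactly supported convolutions is classical \cite{BP}, and our
filters come from the usual parametrix of an elliptic operator. Reading off an
unknown dilation by comparing the responses to a mask and to its derivative is
the idea behind the range camera of Farid and Simoncelli \cite{FS}. That method,
like multichannel blind deconvolution \cite{GH}, needs the image to contain
enough structure for the blur to be identified. We also use a variant of
McShane's extension formula \cite{McS}, and specially designed non-linearities
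have a long history, see e.g.\ \cite{MP}. Our contribution to the construction is
a choice of filters for which \emph{whatever cannot be identified about the pose
is not needed}. This is what gives an exact and Lipschitz continuous solution on
all images.

\section{Preliminaries}

\subsection{Images and filters}

As in \cite{JMFL}, an \textbf{image} is an element of $V=L^1_{loc}(\R^N)$, and a
\textbf{filter} is an element of $L^1_{comp}$, the integrable functions with
compact support. Both are real-valued. We write $\La_\la f=f\star\la$. For
$\zeta\in\mathbb{C}^N$ we put
\begin{equation}
e_\zeta(x)=e^{\zeta\cdot x},\qquad
\hat\la(\zeta)=\int_{\R^N}\la(y)\,e^{-\zeta\cdot y}\,dy ,
\end{equation}
so that $e_\zeta\star\la=\hat\la(\zeta)e_\zeta$. The function $\hat\la$ is entire
and of exponential type, and it vanishes on all of $\R^N$ only if $\la=0$.

\subsection{Networks}

A \textbf{convolutional layer} and a \textbf{pointwise layer} map a feature map
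$F\in V^M$ to the feature map with channels
\begin{equation}
\sigma\Big(\sum_{m=1}^M F_m\star\la_{m,c}+b_c\Big)
\qquad\text{and}\qquad
\sigma\Big(\sum_{m=1}^M w_{m,c}F_m+b_c\Big),
\end{equation}
respectively. Here $c$ runs over a finite set, the $\la_{m,c}$ are filters,
$w_{m,c},b_c\in\R$, and each layer has one Lipschitz continuous non-linearity
$\sigma:\R\to\R$. A layer is \textbf{linear} if $\sigma(t)=t$. A \textbf{network}
is a finite composition of layers, and a \textbf{CNN} is a network whose first
layer is convolutional. In a \textbf{ReLU network}, every $\sigma$ is either
$t\mapsto t_+=\max(t,0)$ or the identity.

Pointwise layers are the usual $1\times1$ convolutions. They are our only
addition to the model in \cite{JMFL}. Our constructions use them only
\emph{after} the transformer, while our impossibility results for multi-layer
networks allow them on both sides.

Every layer is continuous for the $L^1_{loc}$ topology and maps spatially
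constant feature maps to spatially constant ones. Every layer $\theta$ also
satisfies $\|\theta F-\theta F'\|_\infty\le C\|F-F'\|_\infty$ for some $C$.

\subsection{Transformed feature maps}

For an invertible matrix $A$, let $(\T_AF)_c(x)=F_c(A^{-1}x)$. This is a purely
spatial transformation, acting in the same way on each channel. For a network
$\La$ we write
\begin{equation}
\La^A=\T_A\La\T_A^{-1}.
\end{equation}
If an image $f$ is seen in pose $h$ and the transformer applies $A=h^{-1}$, then
$\La^Af$ is what leaves the transformer.

\begin{lem}\label{lem:conj}
The operator $\La^A$ is obtained from $\La$ by replacing every convolution
$F\star\la$ with
\begin{equation}\label{eq:conj}
x\mapsto\int_{\R^N}F(x-Ay)\,\la(y)\,dy .
\end{equation}
In particular, this operation multiplies $e_\zeta$ by $\hat\la(A^T\zeta)$.
\end{lem}

\begin{proof}
We have $(\T_A\La_\la\T_A^{-1}F)(x)=\int F(A(A^{-1}x-y))\la(y)\,dy$. All other
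operations in a layer commute with $\T_A$. \qed
\end{proof}

\subsection{Alignment and invariant recognition}

Throughout, $H$ is a non-empty set of invertible $N\times N$ matrices, called
\textbf{poses}. It need not be a group. Its \textbf{compression} is
\begin{equation}
R(H)=\sup_{h\in H}\|h^{-1}\|,
\end{equation}
where $\|\cdot\|$ is the operator norm.

\begin{defi}
Let $\La:V\to V^M$ be a CNN and let $\Gamma$ be a map defined on $V^M$, called
the \textbf{head}. The pair $(\La,\Gamma)$ is \textbf{invariant over $H$ with
output $\Phi$} if
\begin{equation}\label{eq:inv}
\Gamma\,\T_h^{-1}\La\,\T_hf=\Phi f\qquad\text{for all } h\in H,\ f\in V .
\end{equation}
\end{defi}

The head is the same for all $h$. Alignment of feature maps is the special case
in which $\Gamma$ is the identity and $\Phi=\La$.

\section{Intuition and outline of proof}

\subsection{Intuition}

Very narrow filters give \emph{approximate} invariance over a bounded range of
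poses, simply because they hardly change the image. Exact invariance needs a
different mechanism, which is easiest to see for $N=1$.

\begin{enumerate}[(i)]
\item Choose filters with $\la_1''=\la_2$ and $\la_2''=\delta-\la_3$, where
$\delta$ is the Dirac distribution. After the transformer, the three channels
satisfy
\[
F_2=qF_1'',\qquad f-F_3=qF_2'',\qquad q=A^2 .
\]
All three depend on the pose, but the \emph{same} unknown number $q$ occurs in
both relations.

\item Let $\phi$ be a smooth filter. The head can compute $X=F_1\star\phi''''$
and $y=F_2\star\phi''$. The numbers $X$, $y$ and $(f-F_3)\star\phi$ form a
geometric progression with ratio $q$. Hence
\[
f\star\phi=F_3\star\phi+y^2/X ,
\]
and the pose has disappeared from the formula.

\item Where $X$ is close to zero, the estimate $y/X$ of $q$ is unstable. But the
quantity that we need is $q^2X$, and this is then close to zero as well, provided
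that $q$ is bounded.

\item If the compression is unbounded, an object can be made so thin that no
fixed filter responds appreciably to it. A continuous head cannot then tell it
from an empty image.
\end{enumerate}

\subsection{Outline of proof}

\subsubsection{Single-layer case.}
In $N$ dimensions, $q$ becomes a vector and $X$ a symmetric matrix, which may
have any rank (Lemma~\ref{lem:key}). The quantity needed is $q^TXq$. It is a
Lipschitz function of the observed data (Lemma~\ref{lem:min}), and finitely many
pointwise layers compute it exactly (Lemma~\ref{lem:net}). To show that two
filters do not suffice, we test the network on complex exponentials and study the
Wronskian of the two transfer functions (Proposition~\ref{pro:two}).

\subsubsection{Multi-layer case.}
Lemma~\ref{lem:depth} carries the three channels through any number of
convolutional layers. Lemma~\ref{lem:thin} makes (iv) precise. For standard
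non-linearities, analytic continuation in the pose leads from a bounded set of
poses to an unbounded one (Proposition~\ref{pro:standard}).

\section{Invariance without alignment in the single-layer case}\label{sec:single}

In this section the transformer follows one convolutional layer, and the aim is
to recover $f\star\phi$ for a given smooth filter $\phi$. We fix an integer
$n\ge1$. The value $n=1$ is enough here; larger values are used in
Section~\ref{sec:multi}.

\subsection{Three filters}

\begin{lem}\label{lem:filters}
There are radial filters $\la_1,\la_2,\la_3$, whose distributional derivatives of
order less than $2n$ are also filters, such that
\begin{equation}\label{eq:filters}
\Delta^n\la_1=\la_2,\qquad \Delta^n\la_2=\delta-\la_3 .
\end{equation}
\end{lem}

\begin{proof}
The operator $\Delta^{2n}$ has a fundamental solution $K$ that is a constant
multiple of $|x|^{4n-N}\log|x|$ if $N$ is even and $N\le4n$, and of $|x|^{4n-N}$
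otherwise \cite{ACL}. It is smooth away from the origin, and its distributional
derivatives of order less than $4n$ are locally integrable. Let
$\chi\in C_c^\infty$ be radial and equal to $1$ near the origin. Put
\[
\la_1=\chi K,\qquad \la_2=\Delta^n\la_1,\qquad
\la_3=\delta-\Delta^{2n}(\chi K)=\Delta^{2n}\big((1-\chi)K\big).
\]
The two expressions for $\la_3$ show that it is compactly supported and smooth.
\qed
\end{proof}

We denote the resulting linear layer by
\begin{equation}
\La_*f=(f\star\la_1,\ f\star\la_2,\ f\star\la_3).
\end{equation}
The convex hull of the support of $\la_1$ is a ball. Hence $\La_*^A\ne\La_*$
unless $A$ is orthogonal: the feature maps are misaligned, as they must be by
\cite{JMFL}.

\subsection{Eliminating the pose}

Let $\alpha,\beta$ run over the $d$ multi-indices of order $2n$. Define
$q(A)\in\R^d$ by
\begin{equation}
|A^T\xi|^{2n}=\sum_\alpha q_\alpha(A)\,\xi^\alpha .
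\end{equation}
The sum of the absolute values of the coefficients of a polynomial is
submultiplicative, and the entries of $AA^T$ are bounded by $\|A\|^2$. Therefore
\begin{equation}\label{eq:qbound}
\|q(A)\|_1\le(N\|A\|)^{2n}.
\end{equation}
Given $\phi\in C_c^\infty$, the head will begin with the linear convolutional
layer that maps $F\in V^3$ to
\begin{equation}\label{eq:head}
X_{\alpha\beta}=F_1\star\partial^{\alpha+\beta}\phi,\qquad
y_\alpha=F_2\star\partial^\alpha\phi,\qquad
r=F_3\star\phi .
\end{equation}
At each point, $X$ is a symmetric $d\times d$ matrix. For planar images and
$n=1$, we have $d=3$.

\begin{lem}\label{lem:key}
Let $f\in V$, let $A$ be invertible, and put $F=\La_*^Af$ and $q=q(A)$. Then, at
every point,
\begin{equation}\label{eq:key}
y=Xq,\qquad f\star\phi=r+q^TXq .
\end{equation}
\end{lem}

\begin{proof}
By the chain rule, $\T_A\nabla g=A^T\nabla\T_Ag$. Hence
$\T_A\Delta^n=L\T_A$, where $L=\sum_\alpha q_\alpha\partial^\alpha$. Convolve
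(\ref{eq:filters}) with $\T_A^{-1}f$ and apply $\T_A$. This gives
\[
LF_1=F_2,\qquad LF_2=f-F_3
\]
in the sense of distributions. Convolving the first identity with
$\partial^\alpha\phi$ gives $y=Xq$. Convolving the second with $\phi$ gives
$q^Ty=f\star\phi-r$. All these convolutions are smooth, so the identities hold at
every point. \qed
\end{proof}

When $X$ is singular, the equation $y=Xq$ does not determine $q$. It does
determine $q^TXq$, which equals $y^TX^+y$ with $X^+$ the pseudo-inverse. Although
$X^+$ is discontinuous in $X$, a bound on $q$ removes the discontinuity from this
expression.

\begin{lem}\label{lem:min}
Let $\mathcal{Q}$ be a non-empty subset of $\{p\in\R^d:\|p\|_1\le Q\}$. The
function
\begin{equation}\label{eq:min}
G(X,y)=\inf_{p\in\mathcal{Q}}\big(p^Ty+Q\|y-Xp\|_\infty\big)
\end{equation}
is Lipschitz continuous, and $G(X,Xq)=q^TXq$ for all symmetric $X$ and all
$q\in\mathcal{Q}$. If $\mathcal{Q}$ is finite, $G$ is computed by a ReLU network
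of pointwise layers.
\end{lem}

\begin{proof}
When $(X,y)$ is replaced by $(X',y')$, each term of the infimum changes by at
most $2Q\|y-y'\|_\infty+Q^2\max_{\alpha,\beta}|X_{\alpha\beta}-X'_{\alpha\beta}|$.
If $X$ is symmetric and $y=Xq$, then
\[
q^Ty-p^Ty=q^T(y-Xp)\le Q\|y-Xp\|_\infty ,
\]
with equality for $p=q$. Thus $G(X,y)=q^Ty$. The last assertion follows from
$\max(a,b)=a+(b-a)_+$ and $t=t_+-(-t)_+$. \qed
\end{proof}

So the head could be a single convolutional layer, if its non-linearity were
allowed to act jointly on the channels, as a softmax does. We can also manage
with scalar non-linearities, even for a continuum of poses.

\begin{lem}\label{lem:net}
There is an increasing bi-Lipschitz bijection $\ell:\R\to\R$ with the following
property. For every $d$, some finite composition $G_d$ of pointwise layers, with
non-linearities among the identity, ReLU, $\ell$ and $\ell^{-1}$, satisfies
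\begin{equation}
G_d(X,\,Xq,\,X^Tp)=p^TXq
\end{equation}
for all $X\in\R^{d\times d}$ and all $p,q\in\R^d$ with $\|p\|_1,\|q\|_1\le1$.
\end{lem}

The network performs Gaussian elimination with complete pivoting. The details are
in Appendix~\ref{app}.

\subsection{Two filters do not suffice}

If the pose were known to the head, the two channels $F_2$ and $F_3$ would
determine $f$. We now show that no choice of two filters works when it is
unknown, even if the head is an arbitrary, possibly discontinuous, map.

We need two standard facts from Nevanlinna theory \cite{Hay}. For a meromorphic
function $U$ on $\mathbb{C}$, let $m(\rho,U)$ be the mean of $\max(\log|U|,0)$
over the circle $|z|=\rho$. First, if $U\ne0$ is entire of finite order, then
$m(\rho,U^{(j)}/U)=O(\log\rho)$ as $\rho\to\infty$, for every $j\ge1$. Second, a
meromorphic function with finitely many poles and $m(\rho,U)=O(\log\rho)$ is
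rational.

\begin{pro}\label{pro:two}
Suppose that $H$ contains $s^{-1}\Id$ for all $s$ in a non-empty open interval
$J\subset(0,\infty)$. Let $\La$ be a single convolutional layer with at most two
channels, and let $\Gamma$ be any map. If $(\La,\Gamma)$ is invariant over $H$
with output $\La_\phi$ for a filter $\phi$, then $\phi=0$.
\end{pro}

\begin{proof}
Suppose $\phi\ne0$. Choose $\xi\in\R^N\setminus\{0\}$ such that
$z\mapsto\hat\phi(z\xi)$ is not identically zero. Let $\kappa_1,\kappa_2$ be the
filters of $\La$, with $\kappa_2=0$ if there is only one, and put
\[
g(z)=(g_1(z),g_2(z))=(\hat\kappa_1(z\xi),\hat\kappa_2(z\xi)).
\]
Let $\mathcal{E}$ be the algebra of entire functions of exponential type that
tend to zero at both ends of the imaginary axis. By the Riemann--Lebesgue lemma,
it contains $g_1$, $g_2$ and their derivatives. Every $U\in\mathcal{E}$ has
infinitely many zeros. Otherwise Hadamard's theorem would give $U(z)=P(z)e^{az}$
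with a non-zero polynomial $P$, and $U(it)U(-it)=P(it)P(-it)$ would not tend to
zero.

\smallskip\noindent\emph{Step 1: for $\eta\in\mathbb{C}\setminus\{0\}$,
$a,b\in\mathbb{C}$ and real $t$ sufficiently close to $1$,}
\begin{equation}\label{eq:collide}
a\,g(\eta)=b\,g(t\eta)\quad\Longrightarrow\quad a=b .
\end{equation}
The interval $J\cap t^{-1}J$ is non-empty and open, so it contains an $s$ for
which $\zeta=(\eta/s)\xi$ satisfies $\hat\phi(\zeta)\ne0$. By
Lemma~\ref{lem:conj}, the hypothesis of (\ref{eq:collide}) gives
\[
\La^{s\Id}\,\mathrm{Re}(ae_\zeta)=\La^{ts\Id}\,\mathrm{Re}(be_\zeta),
\]
and likewise for the imaginary parts. Applying $\Gamma$, we obtain
$a\hat\phi(\zeta)e_\zeta=b\hat\phi(\zeta)e_\zeta$, so $a=b$.

Taking $t=a=1$ and $b=0$ shows that $g(\eta)\ne0$ for $\eta\ne0$. If $g_1$ and
$g_2$ were linearly dependent, then $g$ would be a constant vector times an
element of $\mathcal{E}$, and would have infinitely many zeros. So they are
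independent, and
\[
W=g_1g_2'-g_2g_1'
\]
is a non-zero element of $\mathcal{E}$.

\smallskip\noindent\emph{Step 2: at a zero $\eta_0\ne0$ of $W$ of order $k$, the
vector $g'$ vanishes to order at least $k$.}
We may assume $g_1(\eta_0)\ne0$. Since $(g_2/g_1)'=W/g_1^2$, there is a
holomorphic coordinate $w$ centred at $\eta_0$ in which $g_2/g_1$ is a constant
plus $w^{k+1}$. Let $\iota$ be the local map given in this coordinate by
$w\mapsto\omega w$, where $\omega=e^{2\pi i/(k+1)}$. Then $g(\iota(\eta))$ is a
scalar multiple of $g(\eta)$. The function $t(\eta)=\iota(\eta)/\eta$ satisfies
\[
t(\eta_0)=1,\qquad t'(\eta_0)=(\omega-1)/\eta_0\ne0,
\]
so it is real and close to $1$ along an arc through $\eta_0$. On this arc,
(\ref{eq:collide}) gives $g\circ\iota=g$. By the identity theorem, the same holds
near $\eta_0$. Hence the Taylor series of $g$ in $w$ contains only powers of
$w^{k+1}$, which proves the claim.

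\smallskip\noindent\emph{Step 3.}
Put $D=g_1'g_2''-g_2'g_1''$. With $\eta_0$ as in Step~2, write
$g'=(\eta-\eta_0)^ku$ with $u$ holomorphic. Then
$D=(\eta-\eta_0)^{2k}(u_1u_2'-u_2u_1')$. Thus $D/W$ has no poles except possibly
at the origin, and it vanishes at each of the infinitely many non-zero zeros of
$W$. Direct expansion gives $Wg_1''-W'g_1'+Dg_1=0$, that is,
\[
\frac DW=\frac{W'}{W}\,\frac{g_1'}{g_1}-\frac{g_1''}{g_1}.
\]
By the two facts recalled above, $D/W$ is rational. Having infinitely many zeros,
it is zero. So $g_1'$ and $g_2'$ are linearly dependent, and a non-trivial linear
combination of $g_1$ and $g_2$ is constant. This constant lies in $\mathcal{E}$
and is therefore zero, contradicting the independence found in Step~1. \qed
\end{proof}

\subsection{Conclusions in the single-layer case}

\begin{thm}\label{thm:single}
For every $R>0$ and $\phi\in C_c^\infty$ there is a CNN $\Gamma$, consisting of
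one convolutional layer and finitely many pointwise layers, such that
\begin{equation}\label{eq:single}
\Gamma\,\T_h^{-1}\La_*\T_hf=f\star\phi
\qquad\text{for all } f\in V \text{ and all } h \text{ with } \|h^{-1}\|\le R .
\end{equation}
The numbers of layers and channels in $\Gamma$ do not depend on $R$ or $\phi$. On
any finite set of poses, the same identity can be achieved with a ReLU network
$\Gamma$. If $\phi\ne0$, no convolutional layer with fewer than three channels
can replace $\La_*$ in (\ref{eq:single}), whatever the head.
\end{thm}

\begin{proof}
Let $Q=(NR)^{2n}$, and let $\Gamma$ be the layer (\ref{eq:head}) followed by
\[
(X,y,r)\mapsto r+Q^2\,G_d(X,\,y/Q,\,y/Q).
\]
The channel $r$ is carried through the layers of $G_d$ as described in
Appendix~\ref{app:div}. Equation (\ref{eq:single}) follows from
(\ref{eq:qbound}), Lemma~\ref{lem:key}, and Lemma~\ref{lem:net} with both vectors
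equal to $q(h^{-1})/Q$. For a finite set $H$, use instead $r+G(X,y)$ from
Lemma~\ref{lem:min}, with $\mathcal{Q}=\{q(h^{-1}):h\in H\}$ and $R=R(H)$. The
last assertion is Proposition~\ref{pro:two}. \qed
\end{proof}

\begin{rem}
Rotation-invariant recognition does not need rotation-invariant filters either.
Let $N=2$ and $B=\mathrm{diag}(1,2)$. Every non-zero linear combination of the
filters of $\La_*^B$ has a support whose convex hull is a non-circular ellipse,
so none is rotation invariant. Since $(\La_*^B)^A=\La_*^{AB}$, the head for $R=2$
nevertheless makes $(\La_*^B,\Gamma)$ invariant over all rotations and
reflections, with output $\La_\phi$.
\end{rem}

\section{Invariance without alignment in the multi-layer case}\label{sec:multi}

\subsection{Placing the transformer at any depth}

\begin{lem}\label{lem:depth}
If $1\le k\le2n$, then $\La_*$ is a composition of $k$ linear convolutional
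layers.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:filters}, the functions $\gamma_i=\partial_i\Delta^{n-1}\la_2$
are filters, and $\delta=\la_3+\sum_i\partial_i\gamma_i$. Thus, whenever $\psi$
and its first derivatives are filters,
\begin{equation}\label{eq:carry}
f\star\psi=(f\star\psi)\star\la_3+\sum_{i=1}^N(f\star\partial_i\psi)\star\gamma_i .
\end{equation}
Let layer $j$ have the channels $f\star\partial^\nu\la_c$ with $c=1,2,3$ and
$|\nu|\le k-j$. The first layer is admissible because $k-1<2n$. By
(\ref{eq:carry}), each later layer is obtained from the preceding one by
convolutions with filters. Layer $k$ is $\La_*f$. \qed
\end{proof}

These layers can be given ReLU non-linearities at the cost of doubling the number
of channels, by storing each value $t$ as the pair $t_+,(-t)_+$.

\subsection{Bounded compression is a necessary condition}

\begin{lem}\label{lem:thin}
Let $\La$ be a CNN, and let $f$ be a bounded image that tends to zero at
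infinity. Then $\|\La^Af-\La0\|_\infty\to0$ as $\|A\|\to\infty$ through
invertible matrices.
\end{lem}

\begin{proof}
Let $\la$ be a filter in the first layer. Given $\eps>0$, choose $a$ such that
$|f(x)|\le\eps$ for $|x|>a$. Choose a unit vector $v$ with $|A^Tv|=\|A\|$. If
$|x-Ay|\le a$, then $y$ lies in the slab
$S=\{y:|v\cdot x-A^Tv\cdot y|\le a\}$, which has width $2a/\|A\|$. Hence
\[
\Big|\int f(x-Ay)\la(y)\,dy\Big|\le\eps\|\la\|_1+\|f\|_\infty\int_S|\la| .
\]
Since $\la$ is integrable and compactly supported, the last integral tends to
zero uniformly in $x$. This proves the claim for the first layer. The operation
(\ref{eq:conj}) has norm at most $\|\la\|_1$ on $L^\infty$, so the remaining
layers of $\La^A$ are Lipschitz for $\|\cdot\|_\infty$, uniformly in $A$.
Finally, $\La^A0=\La0$ because $\La0$ is spatially constant. \qed
\end{proof}

This is a uniform version of the shrinking-support argument of \cite{JMFL}. There
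it is applied to the iterates of one transformation, which is legitimate because
alignment for $h$ implies alignment for all powers of $h$. Equation
(\ref{eq:inv}) cannot be iterated in that way, so the strong compressions have to
be present in $H$ itself.

\begin{pro}\label{pro:necessary}
Let $\La$ be a CNN and $\Gamma$ a continuous map into a Hausdorff space. If
$R(H)=\infty$ and $(\La,\Gamma)$ is invariant over $H$, then its output $\Phi$ is
constant.
\end{pro}

\begin{proof}
Choose $h_j\in H$ with $\|h_j^{-1}\|\to\infty$. For bounded and compactly
supported $f$, Lemma~\ref{lem:thin} gives
$\Phi f=\lim_j\Gamma\La^{h_j^{-1}}f=\Gamma\La0$. Such images are dense in $V$,
and $\Phi=\Gamma\La^{h_1^{-1}}$ is continuous. \qed
\end{proof}

\subsection{Standard non-linearities}

The function $\ell$ in Lemma~\ref{lem:net} is self-similar and has no one-sided
derivatives at the origin. We now show that some irregularity of this kind is
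unavoidable. We say that $H$ is \textbf{infinite along a line} if there are
matrices $A_0$ and $E\ne0$ such that $A(s)=A_0+sE$ is the inverse of an element
of $H$ for infinitely many $s\in\R$. Examples are any infinite set of uniform
scalings, of scalings along one axis, or of planar shears along one axis.

\begin{pro}\label{pro:standard}
Let $H$ be infinite along a line. Let $\La$ be a CNN and $\Gamma$ a network, and
suppose that $(\La,\Gamma)$ is invariant over $H$ with output $\Phi$.
\begin{enumerate}[(i)]
\item If all non-linearities are real-analytic, then $\Phi$ is constant.
\item If all non-linearities have left and right derivatives everywhere, and
$\Phi=\La_\phi$ for a filter $\phi$, then $\phi=0$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $\Sigma$ be the infinite set of parameters $s$ in the definition. If $\Sigma$
is unbounded, both claims follow from Proposition~\ref{pro:necessary}. So assume
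that it is bounded.

(i) Let $f$ be real-analytic and tend to zero at infinity. Formula
(\ref{eq:conj}) defines $\La^{A(s)}f$ for all real $s$, including those for which
$A(s)$ is singular. Each channel in each layer of $\Gamma\La^{A(s)}f$ is a
real-analytic function of $(s,x)$. Indeed, this property is preserved by linear
combinations and by the non-linearities. It is also preserved by convolution and
by (\ref{eq:conj}), since the filters have compact support and a real-analytic
function extends holomorphically to a neighbourhood of any compact set.

For each $x$, the output is the same for all $s\in\Sigma$, and hence for all
$s\in\R$. The polynomial $\det A(s)$ is not identically zero, so $A(s)$ is
invertible for large $s$. Letting $s\to\infty$ in Lemma~\ref{lem:thin} gives
$\Phi f=\Gamma\La0$. The images considered are dense in $V$, as one sees by
convolving bounded compactly supported images with narrow Gaussians. Since $\Phi$
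is continuous, it is constant.

(ii) Fix $\zeta\in\R^N$ with $E^T\zeta\ne0$. For $s\in\Sigma$, apply
$\Gamma\La^{A(s)}$ to the image $\eps e_\zeta$ and let $\eps\downarrow0$. We
claim that every channel, before and after each non-linearity, has the form
\begin{equation}\label{eq:expand}
c+\eps\,a(s)\,e_\zeta+o(\eps),
\end{equation}
locally uniformly in $x$. Here $c$ is the constant response to the zero image,
which does not depend on $s$. The input has this form with $a=1$. A convolution
multiplies $a(s)$ by $\hat\la(A(s)^T\zeta)$ if it belongs to $\La$, and by
$\hat\la(\zeta)$ if it belongs to $\Gamma$. Linear combinations and biases
preserve the form. Because $e_\zeta>0$, a non-linearity $\sigma$ multiplies
$a(s)$ by its right derivative at $c$ if $a(s)\ge0$, and by its left derivative
otherwise. The error remains $o(\eps)$ since $\sigma$ is Lipschitz. This proves
the claim.

There are finitely many ways to choose between left and right in all the
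channels, so one choice occurs for infinitely many $s\in\Sigma$. For these $s$,
the coefficient at the output is $P(s)$, where $P$ is a fixed polynomial in the
quantities $\hat\la(A(s)^T\zeta)$. It has no constant term, because the first
layer of $\La$ is convolutional. As a function of $s$, it is entire, and it
equals $\hat\phi(\zeta)$ on an infinite bounded set. Thus
$P(s)=\hat\phi(\zeta)$ for all complex $s$. On the other hand,
\[
\hat\la(A(it)^T\zeta)
=\int\la(y)\,e^{-A_0^T\zeta\cdot y}\,e^{-itE^T\zeta\cdot y}\,dy\to0
\qquad(t\to\infty)
\]
by the Riemann--Lebesgue lemma. Hence $\hat\phi(\zeta)=0$. This holds for a dense
set of $\zeta\in\R^N$, so $\phi=0$. \qed
\end{proof}

Part (i) covers tanh, softplus and GELU. Part (ii) covers, in addition, ReLU,
leaky ReLU and ELU, in any combination and at any depth and width.

\subsection{Conclusions in the multi-layer case}

\begin{thm}\label{thm:main}
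For every non-empty set $H$ of poses and every depth $k\ge1$, the following are
equivalent.
\begin{enumerate}[(a)]
\item $R(H)<\infty$.
\item There are a CNN $\La$ and a continuous head $\Gamma$, with values in a
Hausdorff space, such that $(\La,\Gamma)$ is invariant over $H$ with non-constant
output.
\item There is a CNN $\La$ with $k$ convolutional layers and three output
channels such that, for every CNN $\Phi$ with smooth first-layer filters, some
CNN $\Gamma$ satisfies
\[
\Gamma\,\T_h^{-1}\La\,\T_hf=\Phi f\qquad\text{for all } h\in H,\ f\in V .
\]
\end{enumerate}
In (c), $\La$ can be chosen to depend only on $N$ and $k$. If $H$ is finite and
$\Phi$ is a ReLU network, then $\La$ and $\Gamma$ can be taken to be ReLU
networks.
\end{thm}

\begin{proof}
Assume (a). Choose $n$ with $2n\ge k$, and let $\La$ be the $k$-layer form of
$\La_*$ from Lemma~\ref{lem:depth}. Let $\phi_1,\dots,\phi_M$ be the first-layer
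filters of $\Phi$. The heads given by Theorem~\ref{thm:single} for these filters
and $R=R(H)$ have identical pointwise layers, so they can be run in parallel.
They output $f\star\phi_1,\dots,f\star\phi_M$. Follow them by a pointwise layer
with the biases and the non-linearity of the first layer of $\Phi$, and then by
the remaining layers of $\Phi$. This proves (c) and the two final assertions.
Taking $\Phi=\La_\phi$ with $\phi\ne0$ shows that (c) implies (b), and (b)
implies (a) by Proposition~\ref{pro:necessary}. \qed
\end{proof}

\begin{rem}
The localisation network does not have to be perfect for the replacement to be
exact. The construction gives
\[
\Gamma\,\T_A\,\La=\Phi\,\T_A\qquad\text{for all invertible } A
\text{ with } \|A\|\le R(H).
\]
Whichever such $A$ is predicted for an image, transforming the feature maps and
transforming the input therefore lead to the same output. Translations may be
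included, since they commute with $\La$. Arbitrary further channels may be added
to $\La$ for the localisation network to use.
\end{rem}

\begin{rem}
If $H$ is a group, then $R(H)<\infty$ means that its closure is a compact group.
By averaging an inner product, this holds precisely when $H$ consists of
orthogonal matrices in some basis. For the \emph{full} groups of scalings, shears
or affine transformations, Theorem~\ref{thm:main} thus confirms the conclusion
about recognition drawn in \cite{JMFL}, now for all continuous heads. For a
compact range of these transformations, where alignment is equally impossible,
the conclusion is reversed.
\end{rem}

\section{Summary and conclusions}

We have shown that feature map alignment is not necessary for invariant
recognition. A purely spatial transformation of CNN feature maps supports exact
invariance over a set of poses if and only if that set has \emph{bounded
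compression}. It can then do everything that a transformation of the input can
do, for networks with smooth first-layer filters. Three fixed channels suffice,
and for a transformer after the first layer this number cannot be reduced.

With ReLU non-linearities the replacement is exact for any finite set of poses,
but not for infinitely many poses along a line. With analytic non-linearities, no
non-constant output is invariant over such a set. We have not determined whether
a ReLU network can have \emph{some} non-constant, necessarily non-convolutional,
output that is invariant over an interval of scalings.

These results concern what networks can represent in the continuous model. They
do not address sampling or training, and so do not conflict with the experiments
in \cite{FJL}, where transforming the input works better. They do show that, over
a bounded range of poses, the impossibility of alignment is not by itself enough
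to explain that difference.

\appendix
\section{Appendix}\label{app}

\subsection{Exact division with Lipschitz non-linearities}\label{app:div}

Put $B=2^{15}$ and $S=25\cdot2^{10}<B$. Define $\ell(t)=1+\log t$ on $[1,S]$, and
let $\ell$ be affine on $[S,B]$ with $\ell(B)=B$. Extend it to $\R$ by
\[
\ell(Bt)=B\ell(t),\qquad \ell(0)=0,\qquad \ell(-t)=-\ell(t).
\]
This function is continuous, and its slope lies between $1/S$ and $5$ on each
smooth piece. It is therefore an increasing bi-Lipschitz bijection. Put
\[
P(a,b,c)=\ell^{-1}\big(\ell(a)+\ell(b)-\ell(c)\big).
\]

Call a function \textbf{realisable} if it is given by a finite formula built from
affine functions, $t\mapsto t_+$ and $P$. Such a formula can be evaluated by
pointwise layers, one operation at a time, while all earlier values and any
additional channels are retained. For $t_+$, use a ReLU layer followed by a
linear layer, and retain the other values as $t_+-(-t)_+$. For $P$, use a layer
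with non-linearity $\ell$ followed by one with $\ell^{-1}$, and retain the other
values as $\ell^{-1}(\ell(t))$. Maxima, minima, absolute values and the median
$\med$ of three numbers are realisable.

\begin{lem}\label{lem:div}
There is a realisable function $\Pi:\R^3\to\R$ such that $\Pi(a,b,c)=ab/c$
whenever $c>0$ and $|a|,|b|\le2c$.
\end{lem}

\begin{proof}
First let $c>0$ and $a,b\in[c,5c]$. If $c\in B^j[1,2^{10}]$ for an integer $j$,
then $a$, $b$, $c$ and $ab/c$ all lie in $B^j[1,S]$. On that interval
$\ell(t)=B^j(1+\log(B^{-j}t))$, so $P(a,b,c)=ab/c$.

The condition on $c$ fails only if $\log_2c$ lies in $(10,15)$ modulo $15$. This
happens for at most one of $c$, $2^5c$ and $2^{10}c$. Hence at least two of the
three numbers
\[
2^{-5i}P(2^{5i}a,2^{5i}b,2^{5i}c),\qquad i=0,1,2,
\]
equal $ab/c$, and so does their median, which we call $\tilde P(a,b,c)$. Finally,
put
\[
\Pi(a,b,c)=\tilde P(a+3c,\,b+3c,\,c)-3a-3b-9c .
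\]
If $|a|,|b|\le2c$, the first two arguments of $\tilde P$ lie in $[c,5c]$, and the
right-hand side equals $ab/c$. \qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:net}}

We construct a realisable function $G_d(X,y,z)$ by induction on $d$, starting
from $G_0=0$. For each triple $\tau=(i,j,\epsilon)$ with $1\le i,j\le d$ and
$\epsilon=\pm1$, write $[a,b]=\epsilon\,\Pi(a,b,\epsilon X_{ij})$. For $k\ne i$
and $l\ne j$, put
\[
X'_{kl}=X_{kl}-[X_{kj},X_{il}],\qquad
y'_k=y_k-[X_{kj},y_i],\qquad
z'_l=z_l-[z_j,X_{il}],
\]
and let $g_\tau=[z_j,y_i]+G_{d-1}(X',y',z')$. With $\mu=\max_{k,l}|X_{kl}|$,
define
\begin{equation}\label{eq:Gd}
G_d(X,y,z)=\min_{\tau}\Big(\med(-\mu,\,g_\tau,\,\mu)+4(\mu-\epsilon X_{ij})\Big).
\end{equation}
This function is realisable.

Now let $y=Xq$ and $z=X^Tp$ with $\|p\|_1,\|q\|_1\le1$, and put $v=p^TXq$. The
number $v$ and all entries of $y$ and $z$ have absolute value at most $\mu$. If
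$\mu=0$, every term in (\ref{eq:Gd}) is zero, as is $v$. Assume $\mu>0$.

Suppose that $\epsilon X_{ij}\ge\mu/2$. By Lemma~\ref{lem:div}, each bracket
$[a,b]$ above equals $ab/X_{ij}$. The matrix with entries
$\tilde X_{kl}=X_{kl}-X_{kj}X_{il}/X_{ij}$ vanishes in row $i$ and column $j$,
and deleting these gives $X'$. Let $p'$ be $p$ without its $i$th entry, and let
$q'$ be $q$ without its $j$th entry. Computing $\tilde Xq$, $\tilde X^Tp$ and
$p^T\tilde Xq$, we find
\[
y'=X'q',\qquad z'=X'^Tp',\qquad p'^TX'q'=v-z_jy_i/X_{ij}.
\]
The induction hypothesis gives $g_\tau=v$. So the term for $\tau$ in
(\ref{eq:Gd}) is $v+4(\mu-\epsilon X_{ij})\ge v$. Equality holds when
$\epsilon X_{ij}=\mu$, which is the case for at least one $\tau$.

If instead $\epsilon X_{ij}<\mu/2$, then the term for $\tau$ exceeds
$-\mu+2\mu\ge v$, whatever the value of $g_\tau$. The minimum in (\ref{eq:Gd}) is
therefore $v$. \qed

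\end{document}
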